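# Optimal Alignment Between Drifting and Score-Based Models in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train one-step generators along a difference of kernel mean-shift fields, usually with a Laplace kernel. Lai et al. proved that in dimension $D$ this field is a score-mismatch up to mean-square error $O(D^{-1})$. We improve the rate to $O(D^{-5/2})$ under their regularity conditions and extend it to general radial kernels. The improvement comes from the choice of score. Laplace drifting at temperature $\tau$ follows the score-mismatch for *Gaussian* smoothing with variance $\rho\tau$, where $\rho$ is the typical distance between samples. The new rate is optimal among all gradient fields, whereas the Laplace-smoothed score cannot do better than $D^{-1}$. When distances have sub-Gaussian tails, we also determine the optimal error at every temperature, up to universal constants. There are four regimes, separated by $\tau/\rho\asymp D^{-1/2}$, $D^{-2/3}$ and $D^{-1}$.

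## 1 Introduction

A drifting model [1] moves each generated sample toward a kernel average of the data and away from a kernel average of the model. For a Gaussian kernel, Tweedie's formula [2] identifies this motion with a difference of smoothed scores [3, 4]. For the Laplace kernel used in practice, the field is in general not a gradient [5]. The extent to which score-based reasoning applies to drifting therefore depends on how far the field is from a score-mismatch.

The main high-dimensional result of Lai et al. [4, Theorem 3] bounds this distance. If norms and inner products concentrate, the Laplace drifting field is within mean-square error $O(D^{-1})$ of a multiple of the Laplace-smoothed score-mismatch.

Two questions remain. First, the same assumptions make the drifting field itself small, so a finer error bound is needed to identify its direction. Second, the constant in [4] grows exponentially in $1/\tau$. Its experiments use normalized temperatures between $0.02$ and $0.2$, and $D^{-1/2}\approx0.03$ at $D=1024$. It is thus natural to let the temperature decrease with the dimension.

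We answer both questions with matching upper and lower bounds. The starting observation is that, near the typical distance $\rho$, the logarithm of a radial kernel is tangent to that of a Gaussian kernel. Only the curvature separates the two mean-shifts. Its effect is further reduced because concentration of distances forces the covariance to be small in every direction.

> **Main results** (in units where $\rho=1$).
>
> - **General radial kernel:** mean-shift = constant × Gaussian score + curvature residual.
> - **Under the conditions of [4]:** the error is $O(D^{-5/2})$, and no gradient field achieves a better worst-case rate.
> - **Under sub-Gaussian distance tails:** the optimal error for the Laplace kernel is as follows.
>
> | Temperature | Optimal mean-square error | Attained by |
> |---|---|---|
> | $\tau\gtrsim D^{-1/2}$ | $\tau^{-2}D^{-5/2}$ | Gaussian score |
> | $D^{-2/3}\lesssim\tau\lesssim D^{-1/2}$ | $\tau^{-5}D^{-4}$ | curvature-corrected score |
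> | $D^{-1}\lesssim\tau\lesssim D^{-2/3}$ | $\tau^{-2}D^{-2}$ | Laplace score |
> | $\tau\lesssim D^{-1}$ | $1$ | alignment fails |

## 2 Preliminaries

### 2.1 Mean-Shift and Kernel-Induced Scores

Let $p$ and $q$ be the data and model distributions on $\mathbb R^D$. For a kernel $k$ and $\pi\in\{p,q\}$, define

$$
V_\pi(x)=\frac{\mathbb E_{y\sim\pi}[k(x,y)(y-x)]}{\mathbb E_{y\sim\pi}[k(x,y)]},\qquad
s_{\pi,k}(x)=\nabla\log\mathbb E_{y\sim\pi}[k(x,y)].
$$

The drifting field is $\Delta=V_p-V_q$. We write $|\cdot|$ for the Euclidean norm and $\|F\|_q^2=\mathbb E_{x\sim q}|F(x)|^2$, so the drifting loss is $\|\Delta\|_q^2$.

**Three Scores.** Put $r=|x-y|$. We denote by $s^G_\pi$, $s^L_\pi$ and $s^\#_\pi$ the scores induced by $e^{-r^2/2\sigma^2}$, $e^{-r/\tau}$ and $(1+r/\tau)e^{-r/\tau}$. Their mismatches are $\Delta s^G=s^G_p-s^G_q$, and likewise $\Delta s^L$ and $\Delta s^\#$. As in [4], the gradient of the Laplace kernel is set to zero at $x=y$.

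**Distance to All Scores.** Define

$$
\mathcal E(p,q)=\inf_{\phi\in C^1(\mathbb R^D)}\|\Delta-\nabla\phi\|_q^2 .
$$

This lower-bounds the error of every rescaled score-mismatch of positive $C^1$ densities, whether obtained from a kernel or learned. It also covers $L^2(q)$-limits of such fields. In particular it covers $\Delta s^L$, which is the bounded pointwise limit of the mismatches for $e^{-\sqrt{r^2+\eta^2}/\tau}$ as $\eta\to0$.

### 2.2 High-Dimensional Conditions

Fix a reference distance $\rho>0$ and set

$$
Z(x,y)=\frac{|x-y|^2}{\rho^2}-1,\qquad \bar Z_\pi(x)=\mathbb E_{y\sim\pi}Z(x,y).
$$

In the conditions below, $x$ and $y$ are independent, and each has law $p$ or $q$. Let $\varepsilon_j$ be the largest value of $\|Z\|_{L^j}$ over these choices.

**Moment Conditions.** Assumptions 1–4 of [4] read as follows, with $R_0,K,B$ independent of $D$.

- **(M1)** $\mathbb E(|x|^2-R_0^2)^2\le KR_0^4/D$.
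- **(M2)** $\mathbb E\langle x,y\rangle^2\le KR_0^4/D$.
- **(M3)** $\mathbb E(|x|^2-R_0^2)^4$ and $\mathbb E\langle x,y\rangle^4$ are at most $KR_0^8/D^2$.
- **(M4)** $|x|\le B$ almost surely.

Under these conditions we take $\rho=\sqrt2R_0$, so that

$$\rho^2Z=(|x|^2-R_0^2)+(|y|^2-R_0^2)-2\langle x,y\rangle.$$

Thus (M1)–(M2) give $\varepsilon_2=O(D^{-1/2})$, (M3) gives $\varepsilon_4=O(D^{-1/2})$, and (M4) gives $|Z|\le\max\{1,4B^2/\rho^2\}$.

**Tail Condition.** Let $\chi(z)=z^2$ for $|z|\le1$ and $\chi(z)=2|z|-1$ otherwise. For $0<\varepsilon\le1$, our condition at low temperature is

$$
\mathbb E\exp\big(\chi(Z)/\varepsilon^2\big)\le2. \tag{T}
$$

Since $(r/\rho-1)^2\le\chi(Z)\le6(r/\rho-1)^2$, this says that $r/\rho-1$ is sub-Gaussian at scale $\varepsilon$. Bounded norms are not required. For example, (T) holds with $\varepsilon=O(D^{-1/2})$ for Gaussians whose means are $O(D^{-1/4})$ and whose covariances have operator norm $O(1/D)$ and trace $\rho^2/2+O(D^{-1/2})$.

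Throughout, $c$ and $C$ denote positive universal constants.

## 3 Sharp Rates Between Drifting and Score-Based Models

### 3.1 General Radial Kernels: Mean-Shift is a Gaussian Score Plus a Curvature Residual

We call a bounded radial kernel $k=e^{-f(Z)}$ *admissible* if, for some $\beta>0$ and $\gamma\ge0$,

$$
f(z)=f(0)+\beta z+g(z),\qquad |g(z)|\le\gamma\min\{|z|,z^2\}\quad(z\ge-1).
$$

We then set $\lambda=\beta+\gamma$ and use the Gaussian variance $\sigma^2=\rho^2/(2\beta)$.

A bounded, continuous, positive profile $\kappa(r)$ is admissible if it is twice differentiable at $\rho$, with $\kappa'(\rho)<0$ and $|\log\kappa(r)|=O(1+r^2)$. This includes the Matérn and rational quadratic kernels. For the Laplace kernel,

$$
\lambda=\frac\rho\tau,\qquad \beta=\gamma=\frac\lambda2,\qquad g(z)=-\frac\lambda2\big(\sqrt{1+z}-1\big)^2,\qquad \sigma^2=\rho\tau. \tag{1}
$$

**Theorem 1 (Gaussian-Score Decomposition).** *Let $k$ be admissible and let $\pi$ have a finite third moment. For fixed $x$, let $\nu_t(dy)\propto e^{-\beta Z-tg(Z)}\pi(dy)$. Then*

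$$
\boxed{V_\pi(x)=\sigma^2s^G_\pi(x)-\int_0^1\operatorname{Cov}_{\nu_t}\big(g(Z),y\big)\,dt.}
$$

In the decomposition of [4, Theorem 2], the coefficient of the score depends on $x$ and $\pi$, and the residual is of first order in $Z$. Here the coefficient is constant and the residual is of second order.

### 3.2 Moment Conditions: Alignment Holds at Rate $D^{-5/2}$

**Theorem 2 (Improved Field Alignment).** *Let $k$ be admissible, and suppose $|Z|\le A$ almost surely for each choice of laws in Section 2.2. Then*

$$
\|\Delta-\sigma^2\Delta s^G\|_q^2\le2\rho^2\gamma^2e^{4\lambda A}\,\varepsilon_2\,\varepsilon_4^4 .
$$

*In particular, assume (M1)–(M4) and take the Laplace kernel with $\tau=\bar\tau D^a$, for fixed $\bar\tau>0$ and $a\ge0$. Then*

$$
\boxed{\|\Delta-\rho\tau\,\Delta s^G\|_q^2=O\big(D^{-5/2-2a}\big).}
$$

*Without (M3), the bound is $O(D^{-3/2-2a})$. The hidden constants depend only on $R_0,K,B,\bar\tau$.*

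The main text of [4] lists all four conditions, and its formal statement omits (M3). Theorem 2 improves the rate $D^{-1}$ in both settings. Since $\sigma^2\Delta s^G$ is the Gaussian drifting field, the theorem also compares two training procedures.

**Corollary 2.1 (Objective, Semi-Gradient and Cosine Alignment).** *In the Laplace setting of Theorem 2, under (M1)–(M4), put $e_D=\|\Delta-\rho\tau\Delta s^G\|_q=O(D^{-5/4-a})$.*

1. *The square roots of the Laplace and Gaussian drifting losses differ by at most $e_D$.*
2. *Let $J$ be the parameter Jacobian of a generator of $q$, with $\mathbb E\|J\|_{\rm op}^2\le J_2$. The semi-gradients $-2\mathbb E[J^\top\Delta]$ and $-2\rho\tau\,\mathbb E[J^\top\Delta s^G]$ differ by at most $2\sqrt{J_2}\,e_D$.*
3. *If $\|\Delta\|_q>2e_D$, the $L^2(q)$ cosine between $\Delta$ and $\Delta s^G$ is at least $1-e_D^2/\|\Delta\|_q^2$.*

The corresponding semi-gradient rate in [4] is $O(D^{-1/2})$. The proofs are in Appendix A.

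### 3.3 Laplace Kernels: The Optimal Error at Every Temperature

We now take the Laplace kernel with arbitrary $\lambda=\rho/\tau$. At low temperature, the kernel favors unusually close neighbors. Under the kernel weights, $Z$ can then have size

$$\delta=\varepsilon+\lambda\varepsilon^2$$

instead of $\varepsilon$. To account for this we introduce the curvature-corrected potential

$$
\phi_\pi(x)=\log\mathbb E_{y\sim\pi}\exp\Big(-\frac\lambda2Z+\frac\lambda8\chi\big(Z-\bar Z_\pi(x)\big)\Big).
$$

The second term restores the curvature of the Laplace kernel. Centering $Z$ makes its gradient proportional to $y-\mathbb E_\pi y$, whose weighted averages are much smaller than those of $y-x$. Define

$$
\mathcal R(\varepsilon,\lambda)=
\begin{cases}
\lambda^2\varepsilon^5,&\lambda\le\varepsilon^{-1},\\
\lambda^5\varepsilon^8,&\varepsilon^{-1}\le\lambda\le\varepsilon^{-4/3},\\
\lambda^2\varepsilon^4,&\varepsilon^{-4/3}\le\lambda\le\varepsilon^{-2},\\
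1,&\lambda\ge\varepsilon^{-2}.
\end{cases}
$$

**Theorem 3 (Upper Bound at Every Temperature).** *Under (T), for every $D$ and every $\tau>0$,*

$$
\boxed{\mathcal E(p,q)\le C\rho^2\,\mathcal R(\varepsilon,\lambda).}
$$

*More precisely, if $\lambda\varepsilon^2\le1$, then*

$$\|\Delta-\rho\tau\Delta s^G\|_q^2\le C\rho^2\lambda^2\delta^5, \tag{2}$$

$$\|\Delta-\rho\tau\nabla(\phi_p-\phi_q)\|_q^2\le C\rho^2\big(\delta^3+\lambda^2\varepsilon^2\delta^3+\lambda^2\delta^7\big), \tag{3}$$

$$\|\Delta-\rho\tau\Delta s^L\|_q^2\le C\rho^2\delta^2. \tag{4}$$

*The bound (2), with $\sigma^2$ in place of $\rho\tau$, holds for every admissible kernel.*

Inequality (4) concerns exactly the quantity studied in [4]. Under (T) with $\varepsilon\asymp D^{-1/2}$, it keeps the rate $D^{-1}$ down to $\tau\asymp\rho D^{-1/2}$, with no exponential factor.

**Theorem 4 (Matching Lower Bound).** *There is a universal $C_0$ with the following property. For every $\varepsilon\in(0,1]$, $\tau>0$ and $D\ge C_0\varepsilon^{-2}$, some pair $p,q$ on $\mathbb R^D$ satisfies (T) and*

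$$
\boxed{\mathcal E(p,q)\ge c\rho^2\,\mathcal R(\varepsilon,\lambda).}
$$

*When $\varepsilon^2=C_0/D$, the pair also satisfies (M1)–(M4) with $B=\rho$ and a universal $K$.*

Taking $\varepsilon\asymp D^{-1/2}$ gives the table in Section 1. Taking also $\tau=\bar\tau D^a$ shows that the exponent $5/2+2a$ in Theorem 2 is optimal among all gradient fields.

Theorems 3 and 4 are proved in Appendices B and C. Appendix C also shows that $D^{-5/2}$ is optimal for every fixed admissible kernel for which $f$ is $C^2$ near $0$ and $f''(0)\ne0$.

## 4 Examination of the Laplace Score

The change of score in Theorem 2 is necessary. To show this, we compute the leading error of the Laplace score used in [4] and of the sharp score $s^\#$ used in [5, 6]. Let $m_\pi$ be the mean of $\pi$.

**Proposition 1 (Leading Residual).** *Assume (M1)–(M4) and take the Laplace kernel with fixed $\tau$. With remainders measured in $\|\cdot\|_q$,*

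$$
\begin{aligned}
\Delta&=m_p-m_q+O(D^{-3/4}),\\
\Delta-\rho\tau\,\Delta s^L&=-\tfrac12(\bar Z_p-\bar Z_q)\,x+O(D^{-3/4}),\\
\Delta-\tau(\tau+\rho)\,\Delta s^\#&=-\tfrac{\rho}{2(\tau+\rho)}(\bar Z_p-\bar Z_q)\,x+O(D^{-3/4}).
\end{aligned}
$$

*Moreover, $|m_p|+|m_q|=O(D^{-1/4})$.*

The proof is in Appendix D. The $D^{-1}$ term in [4] is therefore a radial field that does not depend on the temperature. The proposition also shows that $\Delta$ and $\Delta s^L$ tend to zero. The non-vanishing hypothesis of the cosine corollary in [4], read as a lower bound independent of $D$, thus cannot hold in this setting.

**Two Spheres.** Let $q$ be uniform on the sphere of radius $R_0$ about the origin. Let $p$ be uniform on the sphere of squared radius $R_0^2(1+D^{-1/2})$ about a point $m$, where $|m|=R_0D^{-\theta}$ and $\frac12\le\theta<\frac34$. Conditions (M1)–(M4) hold, and $\bar Z_p-\bar Z_q=\frac12D^{-1/2}+O(D^{-1})$ in $L^2(q)$. Hence

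$$
\Delta=m+O(D^{-3/4}),\qquad \rho\tau\,\Delta s^L=m+\frac{x}{4\sqrt D}+O(D^{-3/4}).
$$

The fields $m$ and $x$ are orthogonal in $L^2(q)$, which has two consequences.

- For $\theta=\frac12$, we get $\inf_{b\in\mathbb R}\|\Delta-b\,\Delta s^L\|_q^2\asymp D^{-1}$. No rescaling improves the rate of [4].
- For $\theta=\frac58$, the cosine between $\Delta$ and $\Delta s^L$ is $O(D^{-1/8})$, so they become *orthogonal*. By Corollary 2.1, the cosine between $\Delta$ and $\Delta s^G$ is $1-O(D^{-5/4})$.

Both conclusions about $\Delta s^L$ also hold for $\Delta s^\#$.

## 5 Relationship to Existing Approaches

### 5.1 Relationship to Score Representations of Drifting

The Gaussian identity appears in score-difference flow [3] and in [4]. For other kernels, mean-shift is a position-dependent multiple of the score of a second kernel. This goes back to Cheng's shadow kernels [7], and underlies the sharp normalization of Franz et al. [5].

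Balasubramanian [6] uses it to split Laplace drifting into a pre-conditioned sharp-score mismatch and a scale residual. His finite-particle rates assume control of that residual. Lee and Chun [8] use the same companion kernel to prove that an everywhere vanishing Laplace field forces $p=q$, and obtain stability estimates. These results address convergence and identifiability. To our knowledge, $O(D^{-1})$ has remained the best high-dimensional alignment rate.

Curl and circulation were identified as obstructions to a score representation in [5, 6]. Our lower bound uses that idea and finds the largest size the obstruction can have under concentration.

### 5.2 Relationship to High-Dimensional Kernel Methods

Expanding a kernel around the typical distance is familiar from El Karoui's analysis of kernel matrices [9]. The double centering in Lemma 1 comes from classical multidimensional scaling. Bandwidth transitions are known for kernel estimators built from exponentially many samples [10, 11]; ours concern the distance from a population field to the set of gradients. The first line of Proposition 1 is a high-dimensional analogue of the large-bandwidth collapse to mean matching in [12].

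## 6 Conclusion

Under the high-dimensional conditions of [4], Laplace drifting agrees with a Gaussian score-mismatch at the optimal mean-square rate $D^{-5/2}$. Under sub-Gaussian distance tails, we determined the optimal error at all temperatures. It tends to zero exactly when $\tau D/\rho\to\infty$. These are worst-case statements about population fields. They do not address finite-batch error, and we have not tested how well learned features satisfy the concentration conditions.

# Appendix

## A Proofs of the Decomposition and the Moment Bound

**Proof Roadmap.** We interpolate between the Gaussian kernel and $k$. The derivative along this path is a covariance between $g(Z)$ and $y$. Its squared norm is bounded by a fourth moment of $Z$ times the largest directional variance of $y$, and that variance is again controlled by $Z$.

### A.1 Auxiliary Tools

Fix $\pi\in\{p,q\}$ and write $m=m_\pi$. For a probability measure $\nu$, define

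$$M_\nu=\mathbb E_\nu[(y-m)(y-m)^\top],\qquad H(y,y')=\langle y-m,y'-m\rangle.$$

Then

$$
\|M_\nu\|_{\rm op}\le\|M_\nu\|_F=\|H\|_{L^2(\nu\otimes\nu)}. \tag{5}
$$

For a scalar function $b$, testing against unit vectors and applying Cauchy–Schwarz gives

$$
\max\big\{|\mathbb E_\nu[b\,(y-m)]|^2,\ |\operatorname{Cov}_\nu(b,y)|^2\big\}\le\mathbb E_\nu[b^2]\,\|M_\nu\|_{\rm op}. \tag{6}
$$

**Lemma 1 (Distances Control the Covariance).** *Under $\pi\otimes\pi$, we have $\|H\|_{L^2}\le\rho^2\varepsilon_2/2$. If (T) holds, then also $\mathbb E\exp\big(\chi(H/2\rho^2)/\varepsilon^2\big)\le2$.*

*Proof.* Write $Z=Z(y,y')$. From $|y-y'|^2=|y-m|^2+|y'-m|^2-2H$ we obtain

$$
H=-\frac{\rho^2}2\big(Z-\mathbb E[Z\mid y]-\mathbb E[Z\mid y']+\mathbb EZ\big).
$$

The bracket is an orthogonal projection of $Z$ in $L^2(\pi\otimes\pi)$, which proves the first claim. Also, $H/2\rho^2$ is an average of four variables, each a conditional expectation of $Z$ up to sign. Jensen's inequality for the even convex function $e^{\chi/\varepsilon^2}$ proves the second. ∎

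### A.2 The Main Proofs

**Proof of Theorem 1.** The weight $e^{-\beta Z-tg(Z)}$ is, up to a constant, a weighted geometric mean of two bounded kernels. It is therefore bounded uniformly in $t\in[0,1]$. Since $|g(Z)|(1+|y|)$ is integrable, we may differentiate:

$$\frac d{dt}\mathbb E_{\nu_t}y=-\operatorname{Cov}_{\nu_t}(g(Z),y).$$

By definition, $\mathbb E_{\nu_1}y-x=V_\pi(x)$. Differentiating the Gaussian kernel gives $\mathbb E_{\nu_0}y-x=\sigma^2s^G_\pi(x)$. Integrating in $t$ proves the claim. ∎

**Proof of Theorem 2.** Since $|\beta Z+tg(Z)|\le\lambda A$, we have $d\nu_t/d\pi\le e^{2\lambda A}$ for $q$-almost every $x$. By (5) and Lemma 1,

$$
\|M_{\nu_t}\|_{\rm op}\le e^{2\lambda A}\|M_\pi\|_{\rm op}\le\tfrac12e^{2\lambda A}\rho^2\varepsilon_2,
\qquad
\mathbb E_{\nu_t}g(Z)^2\le\gamma^2e^{2\lambda A}\,\mathbb E_\pi Z^4 .
$$

Apply (6) in Theorem 1 and average over $x\sim q$:

$$\|V_\pi-\sigma^2s^G_\pi\|_q^2\le\tfrac12\rho^2\gamma^2e^{4\lambda A}\varepsilon_2\varepsilon_4^4.$$

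The triangle inequality for $\pi=p,q$ gives the first claim.

For the Laplace kernel, $\lambda\le\rho/\bar\tau$ and $\gamma^2=\rho^2D^{-2a}/(4\bar\tau^2)$. With (M3), $\varepsilon_2\varepsilon_4^4=O(D^{-5/2})$. Without it, $\varepsilon_2\varepsilon_4^4\le A^2\varepsilon_2^3=O(D^{-3/2})$. ∎

**Proof of Corollary 2.1.** Part 1 is the triangle inequality, and part 2 is Cauchy–Schwarz. For part 3, put $F=\rho\tau\Delta s^G$. Then $\|F\|_q\ge\|\Delta\|_q/2$ and $e_D^2\ge2\|\Delta\|_q\|F\|_q(1-\cos\angle(\Delta,F))$. ∎

## B Proof of the Upper Bound at Every Temperature

**Proof Roadmap.** The kernel weights may now be very large, so we cannot use their supremum. We instead show that after reweighting, both $Z$ and $M_\nu/\rho^2$ have size $\delta$. We then apply this to the three scores.

### B.1 Auxiliary Tools

We use two elementary facts. First,

$$
|z|\le\sqrt{\chi(z)}+\chi(z),\qquad 2s|z|\le\chi(z)+s^2\quad(0\le s\le1). \tag{7}
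$$

Second, if $X\ge0$ and $\mathbb Ee^X\le e^s$ with $s\ge1$, then $(X-s)_+^j\le j!\,e^{X-s}$ gives

$$
\|X\|_{L^j}\le(j+1)s\qquad(j=1,2,\dots). \tag{8}
$$

In particular, (T) implies $\|\bar Z_\pi\|_{L^8(q)}\le\varepsilon_8\le C\varepsilon$.

**Lemma 2 (Concentration After Reweighting).** *Assume (T) and $\lambda\varepsilon^2\le1$, and fix $\pi\in\{p,q\}$. There is a function $\Theta$ with $\|\Theta\|_{L^8(q)}\le C\delta$ such that, for $q$-almost every $x$, every law $\nu\propto e^{-U}\pi$ with $|U|\le\lambda|Z(x,\cdot)|$ satisfies*

$$
\|Z\|_{L^6(\nu)}\le C\Theta(x),\qquad \|M_\nu\|_{\rm op}\le C\rho^2\Theta(x).
$$

*Proof.* Set

$$
\psi(x)=\log\mathbb E_\pi e^{\chi(Z)/\varepsilon^2},\qquad S=1+\psi+\lambda^2\varepsilon^2,\qquad \Theta=\varepsilon\sqrt S+\varepsilon^2S.
$$

We have $\psi\ge0$ and $\mathbb E_qe^\psi\le2$. Since $\varepsilon\sqrt S\le\delta+\varepsilon\sqrt\psi$ and $\varepsilon\le\delta\le2$, inequality (8) gives $\|\Theta\|_{L^8(q)}\le C\delta$.

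By (7) with $s=\lambda\varepsilon^2$, we have $2|U|\le\chi(Z)/\varepsilon^2+\lambda^2\varepsilon^2$. Hence $\mathbb E_\pi e^{-2U}\le e^S$. Jensen's inequality gives $\mathbb E_\pi|U|\le S/2$, and then $\mathbb E_\pi e^{-U}\ge e^{-S/2}$. The density $w=d\nu/d\pi$ therefore satisfies $\mathbb E_\pi w^2\le e^{2S}$.

Cauchy–Schwarz and Lemma 1 now yield

$$
\mathbb E_\nu e^{\chi(Z)/2\varepsilon^2}\le e^{S+\psi/2}\le e^{3S},\qquad
\mathbb E_{\nu\otimes\nu}e^{\chi(H/2\rho^2)/2\varepsilon^2}\le\sqrt2\,\mathbb E_\pi w^2\le e^{3S}.
$$

By (7) and (8), $\|Z\|_{L^6(\nu)}\le C\Theta$ and $\|H\|_{L^2(\nu\otimes\nu)}\le C\rho^2\Theta$. Conclude with (5). ∎

### B.2 Proof of Theorem 3

It suffices to prove (2)–(4) for each $\pi\in\{p,q\}$ separately and subtract. In Steps 1–3 we assume $\lambda\varepsilon^2\le1$.

**Step 1: The Gaussian Score.** For any admissible kernel, Lemma 2 applies to each $\nu_t$ in Theorem 1. By (6),

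$$|\operatorname{Cov}_{\nu_t}(g(Z),y)|^2\le C\gamma^2\rho^2\Theta^5.$$

Averaging over $t$ and $x$ proves (2).

**Step 2: The Curvature-Corrected Score.** Write $\bar Z=\bar Z_\pi(x)$ and $W=Z-\bar Z$. Then

$$\nabla_xZ=\frac{2(x-y)}{\rho^2},\qquad \nabla_xW=\frac{2(m-y)}{\rho^2}.$$

The function $\chi$ is even and $C^1$, with $|\chi'(z)|=2\min\{|z|,1\}$. Since $Z\ge-1$ and $\chi(W)\le2|Z|+2|\bar Z|$, the integrand defining $\phi_\pi$ is bounded, locally uniformly in $x$. Its gradient is $O(1+|y|)$, again locally uniformly. Thus $\phi_\pi\in C^1$ and

$$
\rho\tau\nabla\phi_\pi(x)=\mathbb E_{\mu_1}y-x-\tfrac14\mathbb E_{\mu_1}[\chi'(W)(y-m)], \tag{9}
$$

where $\mu_t\propto e^{-U_t}\pi$ and

$$
U_t=\frac\lambda2Z+(1-t)g(Z)-\frac{t\lambda}8\big(\chi(W)-\chi(-\bar Z)\big).
$$

For $t\in[0,1]$ we have $|U_t|\le\lambda|Z|$, so Lemma 2 applies. By (6), the last term of (9) has squared norm at most $C\rho^2(\Theta^2+\bar Z^2)\Theta$. Its $q$-average is at most $C\rho^2\delta^3$.

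The law $\mu_0$ is the Laplace-weighted law. Differentiating in $t$ as before gives

$$
\mathbb E_{\mu_1}y-x-V_\pi(x)=\int_0^1\operatorname{Cov}_{\mu_t}(b,y)\,dt,\qquad b=g(Z)+\frac\lambda8\chi(W).
$$

By (1), $|g(z)+\lambda\chi(z)/8|\le C\lambda|z|^3$ for all $z\ge-1$. This follows from Taylor's theorem for $|z|\le\frac12$, and from linear growth elsewhere. Also, $|\chi(W)-\chi(Z)|\le2|\bar Z|(|Z|+|\bar Z|)$. Hence (6) and Lemma 2 give

$$
|\operatorname{Cov}_{\mu_t}(b,y)|^2\le C\rho^2\lambda^2\big(\Theta^7+\bar Z^2\Theta^3+\bar Z^4\Theta\big).
$$

By Hölder's inequality, the $q$-average is at most $C\rho^2\lambda^2(\delta^7+\varepsilon^2\delta^3)$. This proves (3).

**Step 3: The Laplace Score.** Let $\nu$ be the Laplace-weighted law, and put $u=(y-x)/r$, with $u=0$ when $r=0$. Then $\tau s^L_\pi=\mathbb E_\nu u$, so

$$
V_\pi-\rho\tau s^L_\pi=\mathbb E_\nu[(r-\rho)u]. \tag{10}
$$

Since $|r-\rho|\le\rho|Z|$, Lemma 2 proves (4).

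**Step 4: Combining the Regimes.**

- If $\lambda\le\varepsilon^{-1}$, then $\delta\le2\varepsilon$, and we use (2).
- If $\varepsilon^{-1}\le\lambda\le\varepsilon^{-4/3}$, then $\delta\le2\lambda\varepsilon^2\le2\varepsilon^{2/3}$, so $\delta^4\le16\varepsilon^2$. The right side of (3) is at most $C\rho^2\lambda^2\varepsilon^2\delta^3\le C\rho^2\lambda^5\varepsilon^8$.
- If $\varepsilon^{-4/3}\le\lambda\le\varepsilon^{-2}$, then $\delta\le2\lambda\varepsilon^2$, and we use (4).
- For every $\lambda$, the weight $e^{-r/\tau}$ decreases in $r$, so Chebyshev's association inequality gives $\mathbb E_\nu r^2\le\mathbb E_\pi r^2$. By (10), $|V_\pi-\rho\tau s^L_\pi|^2\le\rho^2+\mathbb E_\pi r^2$. Its $q$-average is at most $C\rho^2$, which covers the last regime. ∎

## C Proof of the Lower Bound

**Proof Roadmap.** We take $q$ to be a mixture of small circles and $p$ to have two components. The second component is closer to the circles, and its mass is chosen so that the kernel gives the two components comparable weight. Their competition creates circulation in $V_p$ around every circle. Neither $V_q$ nor any gradient has circulation there.

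By rescaling, assume $\rho=1$. Put $R=1/\sqrt2$.

**Step 1: Construction.** Let $c_0\le1/16$ be a small universal constant, and define

$$
\delta_0=\max\{\varepsilon,\min\{\lambda\varepsilon^2,1\}\},\qquad d=c_0\delta_0,\qquad h=\sqrt d,\qquad
\ell=c_0\min\Big\{\varepsilon,\frac1{\lambda\sqrt{\delta_0}}\Big\}.
$$

Then $\ell\le d\le h/4$. Choose a unit vector $e_1$ and subspaces $E,E'$ of dimension $n=\lfloor(D-1)/2\rfloor$, all mutually orthogonal.

Let $u$ and $v$ be uniform on the unit spheres of $E$ and $E'$. Let $\xi$ be uniform on the circle of radius $\ell$ about the origin of $\mathbb R^2$. Let $I\in\{0,1\}$ satisfy

$$
\frac{\mathbb P(I=1)}{\mathbb P(I=0)}=e^{-L_0},\qquad L_0=\lambda\big(1-\sqrt{1-d}\big)\ge\frac{\lambda d}2 .
$$

Take these variables independent, and let $q$ and $p$ be the laws of

$$
x=\xi_1e_1+(R+\xi_2)u,\qquad y=Ih\,e_1+\sqrt{\tfrac12-2dI}\;v .
$$

**Step 2: The Concentration Conditions Hold.** We use the norm $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$. Independent uniform unit vectors in $\mathbb R^n$ satisfy $\|\langle u,u'\rangle\|_{\psi_2}\le C/\sqrt n$ [13, Theorem 3.4.6]. Directly from the definition,

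$$
\|dI\|_{\psi_2}^2=\frac{d^2}{\log(2+e^{L_0})}\le\min\Big\{d^2,\frac{2d}\lambda\Big\}\le2c_0\varepsilon^2 .
$$

The last inequality holds because either $d=c_0\varepsilon$ or $d\le c_0\lambda\varepsilon^2$. With primes denoting independent copies, expanding the distances gives

$$
|Z(x,x')|\le|\langle u,u'\rangle|+8\ell,\qquad
|Z(x,y)|\le2\ell+2dI,\qquad
|Z(y,y')|\le|\langle v,v'\rangle|+2d(I+I').
$$

Each has $\psi_2$-norm at most $C(\sqrt{c_0}\,\varepsilon+n^{-1/2})$. This is at most $\varepsilon$ once $c_0$ is small and $C_0$ is large. Since $\chi(z)\le z^2$, condition (T) follows.

In the same way, $|x|^2-\frac12$, $|y|^2-\frac12$, $\langle x,x'\rangle$, $\langle x,y\rangle$ and $\langle y,y'\rangle$ have $\psi_2$-norm at most $C\varepsilon$. Also $|x|,|y|\le1$. This gives (M1)–(M4) when $\varepsilon^2=C_0/D$.

**Step 3: Circulation of the Data Field.** Fix $u$, and let $\xi$ range over the disk $|\xi|\le\ell$. The distance from $x$ to $y$ depends only on $I$, and its two values satisfy

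$$
r_0^2=\xi_1^2+(R+\xi_2)^2+\tfrac12,\qquad r_1^2=r_0^2-d-2h\xi_1 .
$$

The vector $v$ therefore averages to zero under the kernel weights. This gives

$$
V_p(x)=hw\,e_1-x,\qquad w=\frac1{1+e^{-L}},\qquad L=\lambda(r_0-r_1)-L_0,
$$

and $L=0$ at $\xi=0$. On the disk, $r_0,r_1\in[\frac12,2]$, $R+\xi_2\in[\frac12,1]$ and $d+2h\xi_1\in[\frac d2,\frac{3d}2]$. Hence

$$
|\partial_1L|=\lambda\Big|\frac{\xi_1}{r_0}-\frac{\xi_1-h}{r_1}\Big|\le3\lambda h,\qquad
-\partial_2L=\frac{\lambda(R+\xi_2)(d+2h\xi_1)}{r_0r_1(r_0+r_1)}\in\Big[\frac{\lambda d}{64},\,6\lambda d\Big].
$$

It follows that $|L|\le5\lambda h\ell\le5c_0^{3/2}\le1$, and so $w(1-w)\ge\frac16$. The field $-x$ has no circulation. By Green's theorem on the disk,

$$
\oint V_p\cdot dx=-h\iint w(1-w)\,\partial_2L\;d\xi\ \ge\ \frac{\lambda d^{3/2}}{384}\,\pi\ell^2 .
$$

**Step 4: No Gradient Removes the Circulation.** Reflection in $e_1^\perp$ preserves $q$, so it commutes with $V_q$. It maps our circle to itself and reverses its orientation. The circulation of $V_q$ thus equals its own negative and vanishes.

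For any $\phi\in C^1$, the circulation of $\nabla\phi$ also vanishes. The tangential component of $\Delta-\nabla\phi$ therefore has mean at least $\lambda d^{3/2}\ell/768$ on the circle. Given $u$, the law $q$ is uniform on this circle. Applying Jensen's inequality and averaging over $u$ gives

$$
\|\Delta-\nabla\phi\|_q^2\ge\frac{\lambda^2d^3\ell^2}{768^2}
=\frac{c_0^5}{768^2}\min\{\lambda^2\varepsilon^2\delta_0^3,\ \delta_0^2\}.
$$

In the four regimes, $\delta_0$ equals $\varepsilon$, $\lambda\varepsilon^2$, $\lambda\varepsilon^2$ and $1$. In each, the minimum equals $\mathcal R(\varepsilon,\lambda)$. This proves Theorem 4. ∎

**Other Radial Kernels.** Fix an admissible kernel with $f\in C^2$ near $0$ and $f''(0)\ne0$. Use the same construction with $d=\ell=c_0\varepsilon$ and $L_0=0$. Step 2 still holds, since $\|dI\|_{\psi_2}\le d$. Now $L=f(r_0^2-1)-f(r_1^2-1)$, and

$$\partial_2L=2(R+\xi_2)\big(f'(r_0^2-1)-f'(r_1^2-1)\big).$$

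For small $\varepsilon$, we have $|L|\le1$, while $\partial_2L$ has constant sign and magnitude at least $|f''(0)|d/4$. Steps 3 and 4 then give $\mathcal E(p,q)\ge cf''(0)^2\varepsilon^5$.

## D Proof of Proposition 1

Take $\rho=1$. In this section, hidden constants may depend on $K,B,\tau$. Let $\nu$ be the Laplace-weighted law, $w=d\nu/d\pi$ and $Q(x)=\mathbb E_\pi Z^2$. By (M1)–(M3),

$$\|\sqrt Q\|_q=O(D^{-1/2}),\qquad \|Q\|_q=O(D^{-1}).$$

Since $Z$ is bounded and $|r-1|\le|Z|$, we have $w=O(1)$ and $|w-1|=O(|Z|+\mathbb E_\pi|Z|)$. Consequently,

$$
\mathbb E_\pi(w-1)^2=O(Q),\qquad \mathbb E_\nu Z^2=O(Q),\qquad \mathbb E_\nu Z=\bar Z_\pi+O(Q). \tag{11}
$$

By (M2), $\|\mathbb E_\pi yy^\top\|_F^2=\mathbb E\langle y,y'\rangle^2=O(D^{-1})$. Hence, for every scalar function $b$,

$$
|\mathbb E_\pi[b\,y]|=O(D^{-1/4})\,\|b\|_{L^2(\pi)}. \tag{12}
$$

**Step 1: The Drifting Field.** Taking $b=1$ in (12) bounds $m_\pi$. Taking $b=w-1$ gives $\|\mathbb E_\nu y-m_\pi\|_q=O(D^{-3/4})$, which proves the first expansion.

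**Step 2: The Laplace Score.** We have $r-1-\frac12rZ=-\frac12(r-1)^2(r+2)$, whose absolute value is at most $Z^2$. By (10),

$$
V_\pi-\tau s^L_\pi=\tfrac12\mathbb E_\nu[Zy]-\tfrac12\mathbb E_\nu[Z]\,x+O(Q).
$$

By (11), and by (12) with $b=wZ$, this equals $-\frac12\bar Z_\pi x+O(D^{-3/4})$ in $L^2(q)$.

**Step 3: The Sharp Score.** Let $\bar r=\mathbb E_\nu r$. Differentiating the sharp kernel gives $V_\pi=\tau(\tau+\bar r)s^\#_\pi$, as in [5, 6]. Therefore

$$
V_\pi-\tau(\tau+1)s^\#_\pi=\frac{\bar r-1}{\tau+1}V_\pi-\frac{(\bar r-1)^2}{(\tau+1)(\tau+\bar r)}V_\pi .
$$

The last term is $O(Q)$ because $|V_\pi|\le\bar r$. Since $r-1=\frac12Z-\frac12(r-1)^2$, (11) gives $\bar r-1=\frac12\bar Z_\pi+O(Q)$. By (12) with $b=w$, we have $V_\pi=-x+O(D^{-1/4})$ uniformly for $q$-almost every $x$. The right side is thus $-\bar Z_\pi x/(2(\tau+1))+O(D^{-3/4})$ in $L^2(q)$.

Subtracting the expansions for $p$ and $q$ and restoring the scale $\rho$ completes the proof. ∎
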